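# Multivariate L-moments: unbiased estimation and the best rate over all transports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any way of transporting the uniform distribution on $[0;1]^d$ onto other distributions defines a multivariate quantile, whose Legendre coefficients are multivariate L-moments. We ask whether some transport keeps the sampling properties of univariate L-moments when $d\ge2$. If the L-moments of degree $r$ are expectations of U-statistics of order $r$, we show that no absolutely continuous distribution has a quantile with more than $3/d$ derivatives in $L^2$. If the quantile of the uniform distribution is the identity, the L-moment matrix of degree 2 has no unbiased estimator at all. Among transports with this normalization, the best minimax rate for the L-moments up to any given degree $m\ge2$ is exactly $\max(n^{-1/2},n^{-4/d})$. Root-$n$ estimation is therefore possible if and only if $d\le8$. The optimal transport already fails in dimension 5, but an arbitrarily small equivariant modification of it attains the best rate.

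**Contents**

1. Motivations and notations
2. Definition of quantile rules and examples
3. Unbiased estimation of L-moments
4. Rates of estimation of L-moments
5. Some extensions

Appendix: Proof of Proposition 1

## 1 Motivations and notations

Let $X$ be a real random variable with finite mean and quantile function $q$. Its $r$-th L-moment, due to Hosking [13], has two expressions:
$$\lambda_r=\int_0^1q(t)L_r(t)\,dt=\frac1r\sum_{k=0}^{r-1}(-1)^k\binom{r-1}{k}\mathbb E[X_{r-k:r}].\tag{1.1}$$
Here $L_r$ is the shifted Legendre polynomial of degree $r-1$ and the $X_{i:r}$ are order statistics. By the first expression, L-moments characterize the distribution, and a few of them describe it well when $q$ is smooth. By the second, $\lambda_r$ is the expectation of a U-statistic of order $r$, whose error is $O(n^{-1/2})$ when the variance is finite.

Serfling and Xiao [19] asked for both groups of properties in a multivariate extension. Their L-comoments have unbiased estimators but do not characterize the distribution. Decurninge [6] restored the characterization by replacing $q$ with an arbitrary transport of the uniform measure on $[0;1]^d$, and established consistency for the optimal transport. This leaves open whether the transport can be chosen so that the sampling properties survive as well.

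Later work has concentrated on the optimal transport, following [5]. Central limit theorems for its potentials and functionals are given under regularity assumptions in [12, 15], and the difficulty of estimating its cost is quantified in [16]. These results say nothing about other transports. Our results concern all transports at once. For $d\ge2$ they are as follows.

- The U-statistic structure of (1.1) forces the quantile of *every* absolutely continuous distribution to be rough (Theorem 1 and Corollary 1). Rough quantiles with this structure do exist (Example 2).
- If the quantile of the uniform distribution is the identity, then no sample size allows unbiased estimation of the L-moment matrix of degree 2 (Corollary 1).
- Under the same normalization, the best rate offered by any transport is $\max(n^{-1/2},n^{-4/d})$ (Theorem 2). The optimal transport does not attain it when $d\ge5$ (Proposition 1).

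The common starting point is that L-moments give access to the $L^2$ distance between two quantiles, which dominates the Wasserstein distance whatever the transport.

A parameter with an unbiased estimator is a polynomial along mixtures, as used by Bickel and Lehmann [3]. We combine this with the polynomial method developed for the collision problem in quantum computing, in the form given by Zhandry [22]. For the rates, we reduce the problem in both directions to testing uniformity in Wasserstein distance, which was studied for $W_1$ in [7].

We end with some notation. Throughout, $d\ge2$, $I=[0;1]^d$, $\mu$ is the uniform measure on $I$ and $u_c$ is the center of $I$. The scalar product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $W_p$ for the Wasserstein distances, $\nu_N$ for the empirical measure of $N$ independent draws from $\nu$, and $\sigma(\nu)^2=\mathbb E|X-\mathbb EX|^2$ for $X\sim\nu$. The positive constants $c,C$ may change from line to line.

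## 2 Definition of quantile rules and examples

### 2.1 General definition

For $\alpha\in\mathbb N_*^d$, let $L_\alpha(u)=\prod_iL_{\alpha_i}(u_i)$. As in [6], the degree of $\alpha$ is $1+\sum_i(\alpha_i-1)$.

**Definition 1.** A *quantile rule* assigns to each distribution $\nu$ on $\mathbb R^d$ with finite mean a Borel map $Q_\nu:I\to\mathbb R^d$ such that $Q_\nu\#\mu=\nu$. Its L-moments are
$$\lambda_\alpha(\nu)=\int_IQ_\nu(u)L_\alpha(u)\,du\in\mathbb R^d.$$
The rule is *normalized* if $Q_\mu=\mathrm{id}$. It is *equivariant* if the quantile of $aX+b$ is $aQ_\nu+b$ for $X\sim\nu$, $a>0$ and $b\in\mathbb R^d$.

No continuity or measurability in $\nu$ is assumed.

**Example 1** (Usual transports). We denote by $T_\nu$ the monotone (optimal) transport, that is, the gradient of a convex function sending $\mu$ onto $\nu$. It is normalized and equivariant. So are the Rosenblatt transport and the two transports of [6] that pass through the copula or through the Gaussian measure.

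**Example 2** (Sorting along a curve). Sorting along the Hilbert curve is a familiar device; see for instance [11]. This curve $H:[0;1]\to I$ is onto, $1/d$-Hölder, measure preserving and almost everywhere injective. Extend it to a Borel map $H:\mathbb R\to\mathbb R^d$ with a Borel right inverse $\iota$ such that $\iota(I)\subset[0;1]$. Put $Q_\nu(u)=H(q(u_1))$, where $q$ is the quantile function of $\iota\#\nu$.

Then $\lambda_{(r,1,\dots,1)}$ is given by the right side of (1.1), with the vectors sorted by the value of $\iota$. The other L-moments vanish. This rule thus has the full U-statistic structure, and $Q_\mu(u)=H(u_1)$ belongs to the Sobolev space $H^s(I)$ for all $s<1/d$.

### 2.2 L-moments of degree 2 and transport cost

The L-moments of degree 2 form the matrix $\Lambda_2(\nu)=\big[\int (Q_\nu)_i(u)(2u_j-1)\,du\big]_{i,j}$.

**Lemma 1.** For any rule and any $\nu$ with finite variance,
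$$\Phi(\nu):=\int|x-u_c|^2d\nu+\frac d{12}-\operatorname{tr}\Lambda_2(\nu)=\|Q_\nu-\mathrm{id}\|^2\ \ge\ W_2^2(\nu,\mu).$$

*Proof.* Expand $\|(Q_\nu-u_c)-(\mathrm{id}-u_c)\|^2$. The inequality holds because $(\mathrm{id},Q_\nu)$ couples $\mu$ and $\nu$. ∎

## 3 Unbiased estimation of L-moments

### 3.1 Two lemmas

The first lemma is a weighted form of an interpolation inequality of Zhandry [22], from which we take the choice of nodes.

**Lemma 2.** Let $k\ge1$, $K=4k^3$ and $N_i=\lfloor K/i^2\rfloor$ for $1\le i\le k$. If $p$ is a polynomial of degree at most $k$ with $p(0)=0$, then for $N\ge K$,
$$N|p(1/N)|\le2\sum_{i=1}^kN_i\,|p(1/N_i)|.$$

*Proof.* Put $x_i=K/i^2$. For $j\ne i$ we have $|x_i-x_j|\ge K/(i^2j)\ge4k^2/i^2\ge4$. Hence the $N_i$ are distinct and
$$|N_i-N_j|\ge|x_i-x_j|\Big(1-\frac{i^2}{4k^2}\Big)\ge|x_i-x_j|\,e^{-i^2/(2k^2)}.$$
Interpolate the polynomial $p(t)/t$ at the $k$ nodes $1/N_i$. The point $1/N$ lies between $0$ and the smallest node. At this point, the modulus of the $i$-th Lagrange polynomial is therefore at most
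$$\prod_{j\ne i}\frac{N_i}{|N_i-N_j|}\le e^{i^2/(2k)}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=2e^{i^2/(2k)}\frac{(k!)^2}{(k-i)!\,(k+i)!}.$$
The last fraction equals $\prod_{l=1}^i\big(1-\frac i{k+l}\big)$, which is at most $e^{-i^2/(2k)}$. ∎

For $d=2$, the second lemma is a qualitative version, for any density, of the theorem of Ajtai, Komlós and Tusnády [1]. The role of the inverse Laplacian in its proof is known from [2].

**Lemma 3.** Let $\nu$ have a density $\rho$ and a finite variance. Then $W_2^2(\nu_N,\nu)\ge c_\nu N^{-2/d}$ with $c_\nu>0$. If $d=2$, then moreover $\sup_NN\,\mathbb EW_2^2(\nu_N,\nu)=\infty$.

*Proof.* Choose $\delta>0$ such that sets of volume at most $\delta$ have $\nu$-mass at most $1/2$. Applying this to the union of the balls of volume $\delta/N$ centered at the sample points gives the first claim.

Let $d=2$ and suppose that $N\,\mathbb EW_2^2(\nu_N,\nu)\le B$ for all $N$. Consider finitely many $f_i\in C_c^\infty$ such that
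$$\int\Big|\sum_it_i\nabla f_i\Big|^2d\nu\le|t|^2\quad\text{for all }t.\tag{3.1}$$
By Taylor's formula along an optimal coupling, the vector $\big(\int f_i\,d(\nu_N-\nu)\big)_i$ has norm at most $W_2+CW_2^2$, where $W_2=W_2(\nu_N,\nu)$. Since $\sqrt NW_2^2\to0$ in probability, the central limit theorem and Fatou's lemma give
$$\sum_i\operatorname{Var}_\nu f_i\le B.\tag{3.2}$$

The inverses of the Dirichlet eigenvalues $\pi^2(k^2+l^2)$ of the unit square are not summable. For any $R>0$, there are thus finitely many $\phi_i\in C_c^\infty((0;1)^2)$ with orthonormal gradients and $\sum_i\|\phi_i\|^2\ge R$.

Take a grid of mesh $h$, and let $\rho_S$ be the mean of $\rho$ on a square $S=x_S+hI$ of the grid. Call $S$ good if $\rho_S>0$ and $\int_S|\rho-\rho_S|\le\gamma\,\nu(S)$. On good squares put
$$f_{S,i}(x)=(2\rho_S)^{-1/2}\phi_i\big((x-x_S)/h\big).$$
Then
$$\int\Big|\sum_it_i\nabla f_{S,i}\Big|^2d\nu\le\Big(\frac12+C\gamma\Big)|t|^2,\qquad\sum_i\operatorname{Var}_\nu f_{S,i}\ge(1-\nu(S))\Big(\frac R2-C\gamma\Big)h^2,$$
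where $C$ depends only on the $\phi_i$. Choose $\gamma$ small and then $h$ small. Different squares give disjoint supports, so (3.1) holds, and each good square contributes at least $Rh^2/4$ to (3.2).

The histograms of $\rho$ converge in $L^1$ as $h\to0$. For small $h$, finitely many good squares therefore carry mass greater than $1/2$, and their total area exceeds $\delta$. Thus $B\ge R\delta/4$ for every $R$, a contradiction. ∎

### 3.2 Main result

We say that a parameter $\vartheta$ has *order at most $k$ near $\nu$* if there is $h\in L^1(\nu^{\otimes k})$ such that $\vartheta(\eta)=\int h\,d\eta^{\otimes k}$ for every distribution $\eta$ with a bounded density with respect to $\nu$. Unbiasedness is not required for any other distribution.

**Theorem 1.** Consider any quantile rule in dimension $d\ge2$ and any absolutely continuous $\nu$ with finite variance. Suppose that $Q_\nu=\sum_jG_j$ in $L^2(\mu)$, and that $\eta\mapsto\langle G_j,Q_\eta\rangle$ has order at most $k_j\ge1$ near $\nu$. Then
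$$\sum_j\|G_j\|\,k_j^{3/d}\,(1+\log k_j)=\infty.\tag{3.3}$$
In particular, no such decomposition has finitely many terms.

*Proof.* Assume that the sum is finite. Fix a finite partition of $\mathbb R^d$ into sets of positive $\nu$-mass, and let $\nu^x$ be $\nu$ conditioned on the cell containing $x$. For independent $Z_i\sim\nu$, put
$$\tilde\nu_N=\frac1N\sum_{i=1}^N\nu^{Z_i},\qquad D_N^2=\mathbb E\|Q_{\tilde\nu_N}-Q_\nu\|^2.$$
The random measure $\tilde\nu_N$ takes finitely many values, each with a bounded density with respect to $\nu$. Since $\|Q_\eta\|^2=\int|x|^2d\eta$ and $\mathbb E\tilde\nu_N=\nu$, we have $\mathbb E\|Q_{\tilde\nu_N}\|^2=\|Q_\nu\|^2$. Hence
$$D_N^2=2\sum_jp_j(1/N),\qquad p_j(1/N):=\langle G_j,\,Q_\nu-\mathbb EQ_{\tilde\nu_N}\rangle.\tag{3.4}$$
By the Cauchy–Schwarz inequality,
$$|p_j(1/N)|\le\|G_j\|D_N.\tag{3.5}$$

We claim that $p_j$ is a polynomial of degree less than $k=k_j$ with $p_j(0)=0$. To draw $k$ observations from $\tilde\nu_N$, first draw $k$ uniform indices in $\{1,\dots,N\}$. They induce a given partition of $\{1,\dots,k\}$ with $b$ blocks with probability
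$$N(N-1)\cdots(N-b+1)/N^k.$$
This is a polynomial in $1/N$ of degree less than $k$, whose constant term is $\mathbf 1_{b=k}$. Given the partition, and after averaging over the $Z_i$, the law of the observations does not depend on $N$. It has a bounded density with respect to $\nu^{\otimes k}$, and equals $\nu^{\otimes k}$ when $b=k$. Integrating the unbiased estimator proves the claim.

Now put
$$\theta=1/d,\qquad K_j=4k_j^3,\qquad x_N=N^\theta D_N,\qquad M_N=\max_{N'\le N}x_{N'}.$$
If $K_j\le N$, we apply Lemma 2 and use (3.5) at the nodes. As $2(1-\theta)\ge1$, this gives
$$|p_j(1/N)|\le\frac2N\|G_j\|M_N\sum_{i=1}^{k_j}\Big(\frac{K_j}{i^2}\Big)^{1-\theta}\le\frac2N\|G_j\|M_NK_j^{1-\theta}(1+\log k_j).$$
If $K_j>N$, we use (3.5) directly. Then (3.4) yields $x_N^2\le b_NM_N$, where
$$b_N=2\sum_{K_j>N}\|G_j\|K_j^\theta+4\sum_{K_j\le N}\|G_j\|K_j^\theta(1+\log k_j)\Big(\frac{K_j}N\Big)^{1-2\theta}.$$
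By assumption $b_*=\sup_Nb_N$ is finite. Taking maxima gives $M_N^2\le b_*M_N$. Hence $M_N\le b_*$, and
$$N^{2/d}\,\mathbb EW_2^2(\tilde\nu_N,\nu)\le x_N^2\le b_*b_N.$$

The right side does not depend on the partition. Moreover
$$\mathbb EW_2^2(\tilde\nu_N,\nu_N)\le\iint|x-y|^2\,d\nu^x(y)\,d\nu(x),$$
which can be made arbitrarily small by refining the partition. Therefore
$$N^{2/d}\,\mathbb EW_2^2(\nu_N,\nu)\le b_*b_N.$$
The right side is bounded if $d=2$, and tends to zero by dominated convergence if $d\ge3$. Both cases contradict Lemma 3. ∎

### 3.3 Consequences for L-moments

**Corollary 1.** Let $d\ge2$.

(a) For a normalized rule, $\operatorname{tr}\Lambda_2$ has no unbiased estimator for any sample size, even if only distributions with a bounded density on $I$ are considered.

(b) For any rule, suppose that each L-moment of degree $r$ has an estimator based on at most $Cr^a$ observations that is unbiased for all absolutely continuous distributions with finite variance. Then $Q_\nu\notin H^s(I)$ for every such $\nu$ and every $s>3a/d$.

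*Proof.* For (a), apply Theorem 1 to $Q_\mu=(\mathrm{id}-u_c)+u_c$. The two parameters are $\frac12\operatorname{tr}\Lambda_2$ and a linear function of the mean.

For (b), let $G_j$ be the projection of $Q_\nu$ on the $L_\alpha$ with $2^j\le\deg\alpha<2^{j+1}$. Then $\langle G_j,Q_\eta\rangle$ is a linear combination of these L-moments of $\eta$, so $k_j\le C2^{aj}$. If $Q_\nu\in H^s$, its $L^2$ distance to the polynomials of degree $m$ is $O(m^{-s})$ [4]. Thus $\|G_j\|\le C2^{-js}$, which contradicts (3.3). ∎

**Remark 1.** The univariate structure corresponds to $a=1$. It excludes quantiles of class $C^2(I)$ for all $d\ge2$, and Lipschitz quantiles for $d\ge4$. By Example 2, the supremum of the possible Sobolev exponents lies between $1/d$ and $3/d$. We do not determine it.

**Remark 2.** There is no conflict with the unbiasedness of the L-comoment matrices of [19]. As explained in [6], their columns come from different Rosenblatt transports.

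## 4 Rates of estimation of L-moments

### 4.1 Formulation of the problem and main result

We now allow biased estimators and look for the best normalized rule. Put
$$\bar d=\max(d,8),\qquad r_n=n^{-4/\bar d}=\max(n^{-1/2},n^{-4/d}).$$

**Theorem 2.** Let $d\ge2$.

(a) There is $c_d>0$ such that, for every normalized rule, every $n$ and every estimator $\hat t$ based on $n$ observations,
$$\sup_{\nu(I)=1}\mathbb E_\nu\big|\hat t-\operatorname{tr}\Lambda_2(\nu)\big|\ge c_d\,r_n.$$

(b) Let $m\ge2$ and $\delta>0$. There are a normalized equivariant rule, estimators $\hat\lambda_\alpha$ and a constant $C=C(d,m,\delta)$ such that, for every $n$ and every $\nu$ on $\mathbb R^d$ with finite variance,
$$\max_{\deg\alpha\le m}\mathbb E_\nu\big|\hat\lambda_\alpha-\lambda_\alpha(\nu)\big|\le C\sigma(\nu)\,r_n,\qquad\int_I|Q_\nu-T_\nu|\,du\le\delta\,\sigma(\nu).$$

The rule in (b) does not depend on $n$. Part (a) is proved in Section 4.2 and part (b) in Sections 4.3 to 4.5.

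### 4.2 The lower bound

We use Le Cam's argument. Suppose that two mixtures of laws of the sample are within $1/2$ in total variation, and that the parameter values on their supports lie on opposite sides of an interval of length $\Delta$. Then the maximal risk is at least $\Delta/8$.

For the term $n^{-4/d}$ we use the random perturbations of Ingster [14]. Fix a nonzero $\phi\in C_c^\infty((0;1)^d)$ with $|\phi|\le1/2$, orthogonal to the polynomials of degree at most 2. Let $M=\lceil n^{2/d}\rceil$ and $N=M^d\ge n^2$. For signs $\omega_i$, $i\in\{0,\dots,M-1\}^d$, put
$$f_\omega(x)=\sum_i\omega_i\,\phi(Mx-i),\qquad\nu_\omega=(1+f_\omega)\mu.$$
The function $f_\omega$ is $CM$-Lipschitz and $\int f_\omega\,d(\nu_\omega-\mu)=\|\phi\|^2$. Hence $W_2(\nu_\omega,\mu)\ge c/M$. The moments of $\nu_\omega$ and $\mu$ agree up to order 2, so Lemma 1 and the normalization give
$$\operatorname{tr}\Lambda_2(\nu_\omega)\le\operatorname{tr}\Lambda_2(\mu)-c\,n^{-4/d}.$$
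The $\chi^2$ divergence of the uniform mixture of the $\nu_\omega^{\otimes n}$ from $\mu^{\otimes n}$ equals
$$\mathbb E\Big(1+\frac{\|\phi\|^2}N\sum_i\omega_i\omega_i'\Big)^n-1\le\cosh\Big(\frac n{4N}\Big)^N-1\le e^{1/32}-1,$$
where $\omega,\omega'$ are independent and uniform. This gives the bound $c\,n^{-4/d}$.

For the term $n^{-1/2}$, let $M=\lceil4\sqrt n\rceil$ and consider
$$\cos^2\Big(\frac{l\pi}{2M}\Big)\mu+\sin^2\Big(\frac{l\pi}{2M}\Big)\delta_{u_c},\qquad0\le l\le M.$$
Along this chain $\operatorname{tr}\Lambda_2$ goes from $d/6$ to $0$. It thus changes by at least $d/(6M)$ between two neighbors. Their Hellinger affinity is $\cos(\pi/2M)$, so their $n$-fold products are within $\sqrt n\,\pi/(2M)<1/2$ in total variation. This proves (a). ∎

### 4.3 Attainable L-moments

From now on, constants may depend on $d$ and $m$. For a coupling $\pi$ of $\mu$ and $\nu$, put
$$\Lambda(\pi)=\Big(\int xL_\alpha(u)\,d\pi(u,x)\Big)_{2\le\deg\alpha\le m}.$$
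We write $\Lambda(Q)$ when $\pi$ is induced by a map $Q$. The set $\mathcal K(\nu)$ of all the $\Lambda(\pi)$ is convex and is unchanged when $\nu$ is translated. It contains $0$, which is the value of the independent coupling. A $d\times d$ matrix acts on such an array by acting on each vector.

Our plan is to select an easily estimated point of $\mathcal K(\nu)$ and to choose the transport afterwards. The next lemma makes this possible.

**Lemma 4.** If $y\in\mathcal K(\nu)$ and $0\le\theta<1$, there is a map $Q$ with $Q\#\mu=\nu$ and $\Lambda(Q)=\theta y$.

*Proof.* Call a coupling elementary if it is a finite sum $\sum_k(\phi_k\mu)\otimes\eta_k$, where the $\eta_k$ are probability measures, $\phi_k\ge0$, $\sum_k\phi_k=1$ and $\bar\phi_k:=\int\phi_k>0$. The values of elementary couplings form a convex set $\mathcal K_0$.

This set is dense in $\mathcal K(\nu)$. Indeed, given $\pi$ and a finite partition $(A_k)$ into sets of positive mass, take $\phi_k(u)=\pi(A_k\mid u)$ and $\eta_k=\nu(\cdot\mid A_k)$. In $\Lambda(\pi)$, this replaces $x$ by its conditional mean on the partition.

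If $z\in\mathcal K_0$, then $-tz\in\mathcal K_0$ for small $t>0$, as is seen by replacing $\phi_k$ with $(1+t)\bar\phi_k-t\phi_k$. So $0$ lies in the relative interior of $\mathcal K_0$, and consequently $\theta y\in\mathcal K_0$ [18, Theorems 6.4 and 6.1].

It remains to replace an elementary coupling by a map. By Lyapunov's theorem in the form given in [8], there is a Borel partition $(E_k)$ of $I$ with
$$\int_{E_k}L_\alpha=\int\phi_kL_\alpha\qquad(1\le\deg\alpha\le m).$$
The same theorem splits any Borel set into two parts on which all these integrals are halved. Repeated halving gives $\omega_k:E_k\to[0;1]$ such that
$$\int_{\{\omega_k\in J\}}L_\alpha=|J|\int_{E_k}L_\alpha$$
for dyadic intervals $J$, hence for all Borel sets $J$. Take $Q=g_k\circ\omega_k$ on $E_k$, where $g_k$ sends the uniform measure on $[0;1]$ onto $\eta_k$. ∎

Let $\mathcal F$ consist of the monomials of degree at most $m$ and of the indicators of the sets $\{x_i\le t\}$.

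**Definition 2.** A distribution $\eta$ on $I$ is *$\varepsilon$-flat* if
$$W_2(\eta,\mu)\le\varepsilon\qquad\text{and}\qquad\sup_{f\in\mathcal F}\Big|\int f\,d(\eta-\mu)\Big|\le\varepsilon^2.$$

**Lemma 5.** If $\varepsilon$ is small enough and $\eta$ is $\varepsilon$-flat, then $\mathcal K(\eta)$ contains the ball of center $0$ and radius $c$, as well as a point within $C\varepsilon^2$ of $\Lambda(\mathrm{id})$.

*Proof.* Let $\bar x$ and $\Sigma$ be the mean and covariance of $\eta$. For small $\varepsilon$, the eigenvalues of $\Sigma$ exceed $1/24$. For $|z|\le c$, the function
$$1+\sum_\alpha\frac{L_\alpha(u)}{\|L_\alpha\|^2}\,z_\alpha\cdot\Sigma^{-1}(x-\bar x)$$
is then nonnegative. It is the density, with respect to $\mu\otimes\eta$, of a coupling with value $z$.

For the second claim, write the space of polynomial vector fields of degree less than $m$ as $E_0\oplus E_1$, where $E_0$ consists of the gradients. Put $w=T_\eta-\mathrm{id}$, so that $\|w\|\le\varepsilon$. For $P=\nabla f\in E_0$ of unit norm, Taylor's formula gives
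$$\langle P,w\rangle=\int f\,d(\eta-\mu)+O(\varepsilon^2)=O(\varepsilon^2).$$

We remove the first-order error on $E_1$ by a measure-preserving change of variables. Let $V$ be the space of smooth divergence-free fields with compact support in $(0;1)^d$. A polynomial field orthogonal to $V$ is curl-free, hence belongs to $E_0$. So $v\mapsto\langle\cdot,v\rangle$ maps $V$ onto the dual of $E_1$.

A fixed linear right inverse of this map provides $v\in V$ with $\|v\|_{C^1}\le C\varepsilon$ and $\langle P,w-v\rangle=0$ for $P\in E_1$. Since $v$ is orthogonal to $E_0$, we have $\langle P,w-v\rangle=O(\varepsilon^2)$ for all unit $P\in E_0\oplus E_1$.

The time-one flow $S$ of $v$ preserves $\mu$, and $S=\mathrm{id}+v+O(\varepsilon^2)$ uniformly. Thus $Q=T_\eta\circ S^{-1}$ sends $\mu$ onto $\eta$, and
$$\langle P,Q-\mathrm{id}\rangle=\langle P\circ S,\,T_\eta-S\rangle=\langle P,w-v\rangle+O(\varepsilon^2)=O(\varepsilon^2).\qquad∎$$

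### 4.4 An estimable measure of non-uniformity

Put $\varepsilon_j=2^{-2j/\bar d}$ for $j\ge1$. The following test counts collisions on nested grids, an idea used for $W_1$ in [7].

**Lemma 6.** There is a test based on $n=2^j$ observations in $I$ that accepts with probability at least $0.9$ under $\mu$, and with probability at most $0.1$ under any $\eta$ that is not $C\varepsilon_j$-flat.

*Proof.* Let $l_*=\lfloor2j/\bar d\rfloor$. Let $\rho_l$ be the histogram density of $\eta$ on the dyadic cubes of side $2^{-l}$, and put $\chi_l=\|\rho_l-1\|$. Peyre's inequality [17] states that
$$W_2(\rho\mu,\mu)\le2\sup\{\langle g,\rho-1\rangle:\|\nabla g\|\le1\}.$$
The function $\rho_l-\rho_{l-1}$ has mean zero on each cube of level $l-1$, and its norm is at most $\chi_l$. Poincaré's inequality on these cubes gives $\langle g,\rho_l-\rho_{l-1}\rangle\le C2^{-l}\chi_l\|\nabla g\|$. Therefore
$$W_2(\eta,\mu)\le\sqrt d\,2^{-l_*}+C\sum_{l=1}^{l_*}2^{-l}\chi_l.\tag{4.1}$$

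Let $U_l+1$ be $2^{ld}$ times the proportion of pairs of observations that share a cube of level $l$. Then $\mathbb EU_l=\chi_l^2$. The kernel of $U_l+1$ has second moment $2^{ld}(1+\chi_l^2)$. Its first projection has variance at most
$$\int(\rho_l-1)^2\rho_l\le\chi_l^2\,(1+2^{ld/2}\chi_l).$$
Put $v_l=2^{ld/2}/n$, so that $1/n\le v_l\le16^{l-l_*}$. Hoeffding's variance formula gives
$$\operatorname{Var}U_l\le4\big(v_l\chi_l^2+v_l\chi_l^3+v_l^2+v_l^2\chi_l^2\big).$$

Let $b\ge1$ and $\tau_l=b\,8^{l-l_*}$. We accept if $U_l\le\tau_l$ for $1\le l\le l_*$ and
$$\sup_{f\in\mathcal F}\Big|\int f\,d(\eta_n-\mu)\Big|\le b\,\varepsilon_j^2.$$
Chebyshev's inequality gives two bounds.

- Under $\mu$, some $U_l$ exceeds $\tau_l$ with probability at most $\sum_l4v_l^2/\tau_l^2\le6/b^2$.
- If $\chi_l^2\ge2\tau_l$ for some $l$, then $v_l\le\min(1,\chi_l^2/b)$. The acceptance probability is at most $4\operatorname{Var}U_l/\chi_l^4\le64/\sqrt b$.

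If instead $\chi_l^2<2\tau_l$ for all $l$, then (4.1) gives $W_2(\eta,\mu)\le C\sqrt b\,\varepsilon_j$.

Finally, the Dvoretzky–Kiefer–Wolfowitz inequality and a variance bound for the monomials give
$$\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d(\eta_n-\eta)\Big|\le Cn^{-1/2}\le C\varepsilon_j^2.$$
So the condition on $\mathcal F$ fails with probability at most $C/b$ under $\mu$. It holds with probability at most $C/b$ if $\sup_{\mathcal F}|\int f\,d(\eta-\mu)|>2b\varepsilon_j^2$. Taking $b$ large ends the proof. ∎

We make this test invariant under translations and dilations. Take $n_j=(20d+1)2^j$ observations in $\mathbb R^d$, and let $B$ be the smallest closed axis-parallel box containing the first $20d\,2^j$ of them. Reject if $B$ has empty interior or if one of the last $2^j$ observations lies outside $B$. Otherwise rescale $B$ to $I$ and apply Lemma 6 to these last observations. Let $p_j(\nu)$ be the acceptance probability. It has two properties.

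- If $\nu$ is uniform on a box, then $p_j(\nu)\ge0.9^2>3/4$. Indeed, by exchangeability, the last observations all lie in $B$ with probability at least $0.9$.
- If $p_j(\nu)>1/2$, the conditional acceptance probability exceeds $1/2$ for some box $B$. For this box $\nu(B)^{2^j}>1/2$, so $\nu(B^c)\le2^{-j}\le\varepsilon_j^2$. Moreover the rescaled conditional distribution $\nu(\cdot\mid B)$ is $C\varepsilon_j$-flat.

With $\psi(p)=\min(1,(3-4p)_+)$, define
$$s(\nu)=\sup_{j\ge1}\varepsilon_j\,\psi(p_j(\nu)).$$

**Lemma 7.**

(a) $s(\nu)=0$ if and only if $\nu$ is the uniform distribution $\mu_B$ on a box $B$ with nonempty interior.

(b) If $0<s=s(\nu)<\varepsilon_1$, there is a box $B$ with $\nu(B^c)\le4s^2$ such that the rescaled $\nu(\cdot\mid B)$ is $Cs$-flat.

(c) There is an estimator $\hat s$ with $\mathbb E_\nu|\hat s^2-s(\nu)^2|\le Cr_n$ for all $\nu$ and $n$.

*Proof.* (a) The first property above shows that $s(\mu_B)=0$. Conversely, if $s(\nu)=0$, the second provides a box $B_j$ for every $j$. The marginal cdfs of $\mu_{B_j}$ converge uniformly to those of $\nu$, which are thus continuous. It follows that $B_j$ converges to a box $B$ with nonempty interior. As $\nu(B_j)\to1$ and $W_2(\nu(\cdot\mid B_j),\mu_{B_j})\to0$, we get $\nu=\mu_B$.

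(b) Take the largest $j$ with $\varepsilon_j>s$. Then $\varepsilon_j\le2s$. Also $\psi(p_j)<1$, so $p_j>1/2$ and the second property applies.

(c) We may assume $n\ge n_1$. Let $J$ be the largest index with $n_J\le n$. For $j\le J$, let $\hat p_j$ be the acceptance frequency over $\lfloor n/n_j\rfloor$ disjoint blocks. Put
$$\hat s=\max_{j\le J}\varepsilon_j\psi(\hat p_j),\qquad s_J=\max_{j\le J}\varepsilon_j\psi(p_j).$$
Then $0\le s^2-s_J^2\le\varepsilon_J^2\le Cr_n$.

Let $i$ be the largest index in $\{1,\dots,J\}$ with $\varepsilon_i\ge s_J$. In both maxima, the terms with $j>i$ are smaller than $s_J$. Hence
$$|\hat s-s_J|\le Z:=\max_{j\le i}\varepsilon_j\,|\psi(\hat p_j)-\psi(p_j)|.$$
Since $\varepsilon_j^22^j$ grows geometrically,
$$\mathbb EZ^2\le C\sum_{j\le i}\varepsilon_j^2\,2^j/n\le C\varepsilon_i^2\,2^i/n.$$
Using $2^i\le n$ and $\bar d\ge8$, we conclude that
$$\mathbb E|\hat s^2-s_J^2|\le2\varepsilon_i\,\mathbb EZ+\mathbb EZ^2\le C\,2^{i(1/2-4/\bar d)}\,n^{-1/2}\le Cr_n.\qquad∎$$

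### 4.5 Construction of a rule with the best rate

We need two more parameters, both of which can be estimated at rate $n^{-1/2}$.

The first is a trimmed scale. Let $F_i$ be the $i$-th marginal cdf of $\nu$, and let $g(t)=16\,(1/4-|t-1/2|)_+$. Let $a(\nu)$ be the diagonal matrix with entries
$$a_i=\int g(F_i(x))\,dx.$$
For $\nu=\mu_B$ these are the side lengths of $B$. As $g(t)\le Ct(1-t)$ and $\int F_i(1-F_i)\le\sigma(\nu)$, we have $|a(\nu)|\le C\sigma(\nu)$.

The empirical cdf satisfies, at every point,
$$\mathbb E|g(\hat F_i)-g(F_i)|\le Cn^{-1/2}F_i(1-F_i).$$
This follows from the Lipschitz property of $g$ when $1/8\le F_i\le7/8$, and from Chebyshev's inequality otherwise. So the plug-in estimator $\hat a$ has risk at most $C\sigma(\nu)n^{-1/2}$.

The second parameter averages the monotone transport over subsamples, as in minibatch transport [9]. Fix an integer $N\ge2$ and put
$$\bar\Lambda(\nu)=\mathbb E\,\Lambda(T_{\nu_N}).$$
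It belongs to $\mathcal K(\nu)$, because $(U,T_{\nu_N}(U))$ couples $\mu$ and $\nu$ when $U\sim\mu$ is independent of the sample. We have $\mathbb E|\Lambda(T_{\nu_N})|^2\le C\sigma(\nu)^2$. The average over disjoint blocks of size $N$ thus estimates $\bar\Lambda$ with risk at most $C\sigma(\nu)\sqrt{N/n}$.

For a large constant $A$, put $\kappa=\min(1,A\,s(\nu)^2)$. We prescribe the L-moments
$$\Lambda^*(\nu)=(1-\kappa)\,a(\nu)\Lambda(\mathrm{id})+\kappa\Big(1-\frac1N\Big)\bar\Lambda(\nu).\tag{4.2}$$

*Proof of Theorem 2(b).* There are three steps.

*Step 1: the array (4.2) comes from a transport.* If $\kappa=0$, then $\nu=\mu_B$ and we take the affine map $T_\nu$. If $\kappa=1$, we apply Lemma 4.

Let $0<\kappa<1$, so that $\kappa=As^2$ and $s<A^{-1/2}$ is small. Let $B$ be given by Lemma 7(b), let $\ell$ be the diagonal matrix of its side lengths, and let $\eta$ be the rescaled conditional distribution. The marginal cdfs of $\nu$ and $\mu_B$ differ by at most $Cs^2$, and $g(F_i)$ vanishes outside the $i$-th side of $B$. Hence
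$$|a_i-\ell_i|\le Cs^2\ell_i.\tag{4.3}$$

Coupling the mass outside $B$ independently of $u$ shows that $\ell^{-1}\mathcal K(\nu)\supset\nu(B)\mathcal K(\eta)$. By Lemma 5 and (4.3), the convex set $\ell^{-1}\mathcal K(\nu)$ therefore contains a centered ball of radius $c_1$ and a point $y$ with
$$|\ell^{-1}a\Lambda(\mathrm{id})-y|\le C_1s^2.$$
The constants $c_1,C_1$ do not depend on $A$ or $N$. Now write
$$\ell^{-1}\Lambda^*=(1-\kappa)y+\kappa\Big(1-\frac1N\Big)\ell^{-1}\bar\Lambda+\frac\kappa{2N}z,\qquad z=\frac{2N(1-\kappa)}\kappa\big(\ell^{-1}a\Lambda(\mathrm{id})-y\big).$$
We have $|z|\le2NC_1/A\le c_1$ for large $A$. The three weights sum to $\theta=1-\kappa/(2N)<1$. Thus $\Lambda^*\in\theta\mathcal K(\nu)$, and Lemma 4 provides $Q_\nu$.

The array $\Lambda^*$ is invariant under translations and homogeneous under dilations. We choose $Q_\nu$ for centered distributions with $\mathbb E|X|=1$ and extend it by equivariance. Point masses have constant quantiles. The resulting rule is normalized and equivariant.

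*Step 2: estimation.* The L-moment of degree 1 is estimated by the sample mean. For the others, substitute in (4.2) the estimators of $a$ and $\bar\Lambda$, together with $\hat\kappa=\min(1,A\hat s^2)$. The error is at most a constant times the errors on $a$ and $\bar\Lambda$, plus $C\sigma(\nu)|\hat\kappa-\kappa|$. By Lemma 7(c), the risk is at most $C\sigma(\nu)r_n$, where $C$ now also depends on $A$ and $N$. For $n<N$, the estimator $0$ suffices.

*Step 3: distance to the monotone transport.* If $\kappa<1$, then (4.3) gives $|\ell|\le C\sigma(\nu)$. By the Cauchy–Schwarz inequality, $W_1(\nu,\nu(\cdot\mid B))\le C\sigma(\nu)s$. Increasing $A$, we can therefore ensure that
$$\kappa<1\quad\Longrightarrow\quad W_1(\nu,\mu_B)+|a-\ell|\le\sigma(\nu)/N.\tag{4.4}$$

Increasing $m$ only strengthens the statement, so we run the construction with $m=N$. We claim that the required bound holds for large $N$. If not, there are centered distributions $\gamma_N$ with $\sigma(\gamma_N)=1$ and
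$$\int_I|Q_{\gamma_N}-T_{\gamma_N}|>\delta$$
along a sequence $N\to\infty$, where $Q$ denotes the $N$-th rule. We may assume that $\gamma_N\to\gamma$ in $W_1$.

Under bounded second moments, $\nu\mapsto T_\nu$ is continuous from $W_1$ to $L^1$. This follows from convergence in measure [21, Corollary 5.23] and uniform integrability. In particular $T_{\gamma_N}\to T_\gamma$ in $L^1$.

The empirical measure of $N$ draws from $\gamma_N$ tends to $\gamma$ in $W_1$ in probability, as is seen by coupling them with draws from $\gamma$. Its second moment has expectation 1. So each component of $\bar\Lambda(\gamma_N)$ tends to the corresponding L-moment of $T_\gamma$. By (4.4), the same holds for $a(\gamma_N)\Lambda(\mathrm{id})$ along the indices where $\kappa<1$, since $\ell\Lambda(\mathrm{id})=\Lambda(T_{\mu_B})$.

Every Legendre coefficient of $Q_{\gamma_N}$ thus converges to that of $T_\gamma$, and $Q_{\gamma_N}\to T_\gamma$ weakly in $L^2$. For $f(x)=\sqrt{1+|x|^2}$ we also have $\int f\,d\gamma_N\to\int f\,d\gamma$. Hence
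$$\int_I\big[f(Q_{\gamma_N})-f(T_\gamma)-\nabla f(T_\gamma)\cdot(Q_{\gamma_N}-T_\gamma)\big]\,du\to0.$$
Since $f$ is strictly convex, $Q_{\gamma_N}\to T_\gamma$ in measure, and so in $L^1$. This is a contradiction. ∎

**Remark 3.** The estimators are explicit, but the transport comes from an existence theorem and the constants are large. The rule also depends on $m$. We do not know whether one rule attains the rate $r_n$ for all degrees.

## 5 Some extensions

### 5.1 The monotone transport and other stable rules

For $d\ge5$, the modification of the monotone transport in Theorem 2(b) is necessary. The next result applies to $T_\nu$ with $K=1$. It is close to the lower bound of [16] for Wasserstein distances, and its proof uses Valiant's moment-matching method [20].

**Proposition 1.** Let $d\ge5$. Suppose that $\|Q_\nu-\mathrm{id}\|\le K\,W_2(\nu,\mu)$ for all distributions $\nu$ on $I$. Then for every $\gamma>2/d$,
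$$n^\gamma\,\inf_{\hat t}\sup_{\nu(I)=1}\mathbb E_\nu\big|\hat t-\operatorname{tr}\Lambda_2(\nu)\big|\to\infty.$$

*Proof.* See the Appendix. ∎

In dimensions 5 to 8, root-$n$ estimation is thus possible for some normalized rule, but for no rule whose cost is within a constant factor of the optimal one.

### 5.2 Hermite L-moments

The proof of Theorem 1 uses no property of the source space $(I,\mu)$, so the theorem holds for any source measure. In particular it covers the Hermite L-moments of [6], whose source is the standard Gaussian measure. If $d\ge2$ and the quantile of this measure is the identity, then the trace $\langle\mathrm{id},Q_\nu\rangle$ of the Hermite L-moment matrix of degree 2 has no unbiased estimator.

## Appendix: Proof of Proposition 1

We build two random distributions, show that their transport costs differ, and then show that their samples cannot be told apart.

### A.1 Two random distributions

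Fix an integer $k$ with $(1+1/k)\,2/d<\min(\gamma,1/2)$, and a large integer $M$. By Lagrange interpolation there are rational numbers $c_1,\dots,c_k$, bounded independently of $M$, such that
$$p(1)=\sum_{i=1}^kc_i\,p(iM)\qquad\text{whenever }\deg p<k.$$
Define weights on $\{1,M,2M,\dots,kM\}$ by
$$w_0(1)=0,\qquad w_1(1)=\frac12,\qquad w_0(iM)=\frac{(c_i)_+}{2i^2M^2},\qquad w_1(iM)=\frac{(c_i)_-}{2i^2M^2}.$$
Then
$$\sum_yw_0(y)\,y^l=\sum_yw_1(y)\,y^l\qquad(2\le l\le k+1).\tag{A.1}$$
For large $M$, the numbers $q_b=1-\sum_yy\,w_b(y)$, $b=0,1$, are positive.

Choose an integer $N\sim n^{1+1/k}$ such that all the $Nw_b(y)$ are integers. Let $\nu^b$ be the sum of $q_b\mu$ and, for each $y$, of $Nw_b(y)$ atoms of mass $y/N$ placed at independent uniform points of $I$.

### A.2 Separation of the costs

Half of the mass of $\nu^1$ lies on $N/2$ points. The volume argument of Lemma 3, together with Lemma 1, gives
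$$\Phi(\nu^1)\ge c_0N^{-2/d},$$
where $c_0$ depends only on $d$.

For $d\ge5$, we have $\mathbb EW_2^2(\mu_p,\mu)\le Cp^{-2/d}$ for all $p\ge1$ [10]. By convexity of $W_2^2$ under mixtures,
$$\mathbb EW_2^2(\nu^0,\mu)\le CN^{-2/d}\sum_yy\,w_0(y)^{1-2/d}\le C_kM^{4/d-1}N^{-2/d}.$$
Since $d>4$, we can fix $M$ so large that, with probability at least $0.9$,
$$\Phi(\nu^0)\le K^2W_2^2(\nu^0,\mu)\le\tfrac12c_0N^{-2/d}.$$

### A.3 Comparison of the samples

Draw a Poisson number of observations, with mean $2n$, from $\nu^b$, and put $z=2n/N$. After averaging over the positions of the atoms, the distinct observed points are independent and uniform, whatever their multiplicities. The law of the sample is therefore determined by that of the numbers $R_j$ of points seen exactly $j$ times.

Each atom of mass $y/N$ is seen a Poisson$(yz)$ number of times, independently of the others. The number of such atoms that are seen is binomial, with success probability at most $yz$. It is thus within $yz$ in total variation of a Poisson variable with the same mean. Up to a total variation error $O(z)$, the $R_j$ are then independent Poisson variables with means
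$$m_j^b=Nz\,q_b\mathbf 1_{j=1}+N\sum_yw_b(y)\,e^{-yz}\frac{(yz)^j}{j!}.$$

Expand in powers of $z$. The terms of order 1 do not depend on $b$, by the definition of $q_b$. Neither do the terms of orders $2$ to $k+1$, by (A.1). Hence
$$\sum_j|m_j^0-m_j^1|\le CN\sum_{l\ge k+2}\frac{(2kMz)^l}{l!}=O(Nz^{k+2})=O(n^{-1/k}).$$
The total variation distance between the two Poisson samples tends to zero. They contain at least $n$ observations with probability tending to one, so the same holds for samples of size $n$.

With Section A.2, this shows that the minimax risk for $\Phi$ is at least $cN^{-2/d}$ for large $n$. By Lemma 1, $\Phi+\operatorname{tr}\Lambda_2$ is the expectation of a bounded function, so it can be estimated with risk $O(n^{-1/2})=o(N^{-2/d})$. The minimax risk for $\operatorname{tr}\Lambda_2$ is therefore also at least $cN^{-2/d}$ for large $n$. Finally, $n^\gamma N^{-2/d}\to\infty$ by the choice of $k$. ∎
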